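\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}

\title{An Elementary Proof of the Risk Bound\\ for Gradient-Free Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
{\bf Background:} The operator-theoretic framework of Kumar et al.\ for gradient-free federated learning rests on a risk bound of $3/\sqrt N+\sqrt{8\log(1/\delta)/N}$ for a kernel estimator built from $N$ samples.
{\bf Objectives:} Prove this bound by elementary means, with the same hypotheses and constants.
{\bf Methods:} The kernel has rank one. The estimation error is therefore a fixed function times the deviation of a single average of numbers in $[0,1]$, and Markov's inequality controls this deviation.
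{\bf Results:} The proof takes a few lines and also gives the smaller bound $4\log(2/\delta)/(3N)$. The same reduction yields the exact risk of the estimator after it is mapped back to $L^2$. This risk contains an approximation term that is missing from the subsequent theorems of Kumar et al., which are false without it.
{\bf Conclusions:} The main risk bound needs neither operator theory nor a concentration theorem.
\end{abstract}

\section{Introduction}\label{sec_introduction}
In federated learning, several clients build one predictor while keeping their data to themselves. Kumar et al.~\cite{source} propose to do this without gradients. They map the regression function into a reproducing kernel Hilbert space (RKHS), estimate its image from the samples, and map the estimate back. Their main theorem~\cite[Theorem~1]{source} bounds the risk of the estimation step, and it is the starting point of their performance analysis. This paper gives a short proof of that theorem.

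\subsection{Requirements}
We ask two things of the proof. \textbf{R1 (Full Strength):} It must cover every distribution, feature-map, sample size, and confidence level allowed in~\cite[Theorem~1]{source}, with no loss in the constants. \textbf{R2 (Self-Containment):} It must not rely on a lemma of~\cite{source} or on a quoted concentration theorem.

\subsection{State of the Art}
\subsubsection{The Operator-Theoretic Proof}
The argument in~\cite{source} has five parts and draws on Appendices F--K of that paper. It passes from the $L^2$ norm to the RKHS norm through the square root of a covariance operator. It then splits the error into a sampling term and a label-noise term, and bounds the expected norm of each. Finally, it verifies bounded differences for both terms and applies McDiarmid's inequality~\cite{mcdiarmid}. A kernel of the same product form appears in the earlier study~\cite{geometric}, which analyzes it through Rademacher complexity.

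\subsubsection{Concentration of Averages}
Bounding an expected norm and then applying McDiarmid's inequality is a standard treatment of kernel means~\cite{stc}. A shorter standard route regards the estimator as an average of Hilbert-space-valued variables and quotes a vector inequality such as that of Pinelis~\cite{pinelis}. Smale and Zhou~\cite{smale} and Rosasco, Belkin, and De Vito~\cite{rosasco} use Hilbert space inequalities in this way. For real variables, the exponential moment method of Bernstein, Chernoff~\cite{chernoff}, and Hoeffding~\cite{hoeffding} is enough; see~\cite{mulzer} for an exposition.

\subsection{Research Gap}
Both kernel arguments depend on a concentration theorem for the norm of a random vector or for a general function of the sample, so neither meets R2. Neither takes advantage of the product form of the kernel. We know of no earlier proof of~\cite[Theorem~1]{source} that does.

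\subsection{Contributions}
\paragraph{A Short Proof of the Main Theorem.} Theorem~\ref{thm_main} establishes~\cite[Theorem~1]{source} in accordance with R1 and R2. The operators, the splitting of the error, the two expectation estimates, and McDiarmid's inequality are all removed. The same lines improve the rate from $1/\sqrt N$ to $1/N$.

\paragraph{A Correction of the Subsequent Bounds.} Theorems~2--7 of~\cite{source} are false as stated (Appendix~A). Theorem~\ref{thm_generalized} gives the correct form of Theorems~2--4. The proof of the main theorem does not depend on this material.

\subsection{Novelty}
The simplification comes from reducing the theorem to a statement about one real average. The tail estimate for that average is the textbook exponential moment argument, including its use of $e^u\le 1+u+u^2$. It is not new, and we write it out so that the proof is complete.

\subsection{Organization}
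Section~\ref{sec_background} fixes the setting, Section~\ref{sec_main} contains the theorems and their proofs, and Section~\ref{sec_conclusion} concludes. The counterexamples are in Appendix~A.

\section{Mathematical Prerequisites}\label{sec_background}
\subsection{Notations and Data Setting}
Let $(x,y)$ have an arbitrary distribution $\Prob_{x,y}$ on $\R^n\times\{0,1\}^C$, with marginal $\Prob_x$. We write $\|g\|^2:=\E_{x\sim\Prob_x}[|g(x)|^2]$. The pooled data of the clients are
\[
\mathcal D=\big((x^i,y^i)\big)_{i=1}^N\sim(\Prob_{x,y})^N .
\]
It does not matter which client owns which sample. Fix a class $c$, and let $f_c(x):=\E[y_c\mid x]=\Prob(y_c=1\mid x)$ be its regression function.

\subsection{Definitions}
Fix a measurable feature-map $\Phi_c:\R^n\to[0,1]$, and let $\mathcal K_{\Phi_c}(x',x):=\Phi_c(x')\Phi_c(x)$.

\begin{definition}[RKHS Learning Solution and Its Risk~\cite{source}]\label{def_solution}
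The target and its estimator are
\[
f_c^{\Hc}(x):=\E_{x'\sim\Prob_x}\big[\mathcal K_{\Phi_c}(x',x)f_c(x')\big],
\qquad
h_c^{\Hc}(x):=\frac1N\sum_{i=1}^N y_c^i\,\mathcal K_{\Phi_c}(x^i,x).
\]
The risk of the estimator is $\|h_c^{\Hc}-f_c^{\Hc}\|^2$.
\end{definition}

In the operator notation of~\cite{source}, these functions are $J^*f_{x\mapsto y_c}$ and $\widehat S^*_{(x^i)_{i=1}^N}(y_c^1,\dots,y_c^N)$. For $\delta\in(0,1)$, put
\[
t:=\sqrt{\frac{4\log(2/\delta)}{3N}},
\qquad
\varepsilon:=\frac3{\sqrt N}+\sqrt{\frac{8\log(1/\delta)}{N}} .
\]
The bound asserted in~\cite[Theorem~1]{source} is $\varepsilon$.

\section{Scalar Analysis of the Learning Solutions}\label{sec_main}
\subsection{Step 1: The Risk Bound in RKHS}

\begin{theorem}[Risk of the RKHS Learning Solution]\label{thm_main}
Let $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\E_{x\sim\Prob_x}\Big[\big|h_c^{\Hc}(x)-f_c^{\Hc}(x)\big|^2\Big]
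\;\le\;\min(t,t^2)\;\le\;\frac3{\sqrt N}+\sqrt{\frac{8\log(1/\delta)}{N}} .
\]
\end{theorem}

\begin{proof}
The second inequality holds because $Nt^2=\frac43\log(2/\delta)\le 9+8\log(1/\delta)\le N\varepsilon^2$. We prove the first.

\medskip\noindent\textbf{Part 1:}
The variables $z_i:=y_c^i\Phi_c(x^i)$ are IID in $[0,1]$, with mean $\mu:=\E[y_c\Phi_c(x)]=\E[f_c(x)\Phi_c(x)]$. Let $\Delta:=\frac1N\sum_{i=1}^N(z_i-\mu)$, so that $|\Delta|\le1$. Definition~\ref{def_solution} gives
\begin{equation}\label{eq_scalar}
f_c^{\Hc}=\mu\,\Phi_c,\qquad h_c^{\Hc}=(\mu+\Delta)\,\Phi_c .
\end{equation}
Hence the risk equals $\Delta^2\|\Phi_c\|^2\le\Delta^2\le|\Delta|$, and it suffices to show that $\Prob(|\Delta|>t)\le\delta$.

\medskip\noindent\textbf{Part 2:}
This is trivial if $t\ge1$, so let $t<1$. We have $e^u\le1+u+u^2$ for $|u|\le1$, since $\sum_{k\ge2}1/k!<1$. Also $\operatorname{Var}(z_i)\le\mu-\mu^2\le\frac14$. Thus, for either sign,
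\[
\E\big[e^{\pm t(z_i-\mu)}\big]\le1+t^2/4\le e^{t^2/4}.
\]
By Markov's inequality and independence,
\[
\Prob(\pm\Delta>t)\le e^{-Nt^2}\prod_{i=1}^N\E\big[e^{\pm t(z_i-\mu)}\big]\le e^{-3Nt^2/4}=\frac\delta2 .
\]
Adding the bounds for the two signs completes the proof.
\end{proof}

\begin{remark}[Comparison with the Original Proof]
The proof in~\cite{source} shows along the way that the RKHS norm of the error is at most $\varepsilon$. This is recovered too. Unless $\Phi_c\equiv0$, the RKHS is the line spanned by the unit vector $\Phi_c$, so the error has RKHS norm $|\Delta|$, and $|\Delta|\le t\le\varepsilon$ with probability at least $1-\delta$.
\end{remark}

\begin{remark}[Order of the Risk]
By (\ref{eq_scalar}), the expected risk is exactly $\|\Phi_c\|^2\operatorname{Var}(z_1)/N$, so $1/N$ is the correct order. We have not optimized the constant: Hoeffding's inequality~\cite{hoeffding}, $\Prob(|\Delta|>s)\le2e^{-2Ns^2}$ for $s>0$, would replace $4/3$ by $1/2$.
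\end{remark}

\begin{remark}[The Feature-Map Is Fixed]\label{rem_fixed}
The map $\Phi_c$ does not depend on $\mathcal D$. The original proof needs this as well~\cite[Appendices I--K]{source}, and the theorem is false without it (Appendix~A). If $\Phi_c$ is trained on separate, independent data, the theorem applies conditionally on those data.
\end{remark}

\subsection{Step 2: The Risk after Returning to $L^2$}
Suppose that $a_c:=\|\Phi_c\|^2>0$. The \emph{generalized learning solution} of~\cite{source} is $h_c:=h_c^{\Hc}/a_c$. It is always a multiple of $\Phi_c$, so its risk is at least
\[
b_c:=\min_{\alpha\in\R}\|f_c-\alpha\Phi_c\|^2 .
\]

\begin{theorem}[Risk and Prediction Error of the Generalized Learning Solution]\label{thm_generalized}
For every sample $\mathcal D$, with $\Delta$ as in the proof of Theorem~\ref{thm_main},
\begin{equation}\label{eq_exact}
\E_{x,y}\big[|y_c-h_c(x)|^2\big]-\E_{x,y}\big[|y_c-f_c(x)|^2\big]
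=\|h_c-f_c\|^2=b_c+\frac{\Delta^2}{a_c}.
\end{equation}
With probability at least $1-\delta$, this quantity is at most $b_c+\min(t,t^2)/a_c\le b_c+\varepsilon/a_c^2$.
\end{theorem}

\begin{proof}
The first equality follows on expanding the square, since $\E[y_c-f_c(x)\mid x]=0$. The orthogonal projection of $f_c$ onto the span of $\Phi_c$ in $L^2(\R^n,\Prob_x)$ is $(\mu/a_c)\Phi_c$. By (\ref{eq_scalar}), $h_c$ differs from this projection by $(\Delta/a_c)\Phi_c$, so Pythagoras' theorem gives the second equality. The final claim follows from $\Prob(|\Delta|>t)\le\delta$, $|\Delta|\le1$, and $a_c\le1$.
\end{proof}

\begin{remark}[Relation to Theorems 2--4 of~\cite{source}]
Those theorems assert the bound $\varepsilon/a_c^2$ for (\ref{eq_exact}), without the term $b_c$. If $b_c=0$, they follow from Theorem~\ref{thm_generalized}. If $b_c>0$, the asserted inequality fails for every sample as soon as $N$ is so large that $\varepsilon<a_c^2b_c$. The error in~\cite{source} is the use of $(J^*)^{-1}J^*f_c=f_c$. The operator $J^*$ has rank one, the map called $(J^*)^{-1}$ is only a right inverse, and their composition is the projection used above.
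\end{remark}

\section{Conclusion}\label{sec_conclusion}
The estimator of~\cite{source} depends on the sample only through the average of the numbers $y_c^i\Phi_c(x^i)$. Once this is written down, its main risk bound follows from Markov's inequality, at full strength and with a better rate. The same formula shows that the generalized learning solution converges to the class posterior exactly when that posterior is almost everywhere a multiple of the feature-map. Our results do not concern the experiments or the privacy and encryption protocols of~\cite{source}.

\appendix
\section*{Appendix A. Counterexamples}
Let $x$ be uniform on $[0,1]$, and let $C=2$, $c=1$, $y_1=\mathbf 1\{x\le1/2\}$, and $y_2=1-y_1$. Take $N=10^4$ and $\delta=1/e$, so that $\varepsilon=(3+\sqrt8)/100<1/16$. Here $y_c=f_c(x)$. The prediction error of any function $g$ therefore equals $\|g-f_c\|^2$, which is at least $1/4$ when $g$ is constant.

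\paragraph{Theorems 2--4 of~\cite{source}.} Take $\Phi_c\equiv1$. Then $a_c=1$ and $h_c$ is constant. Its error is at least $1/4$ for every sample, while the asserted bound is $\varepsilon$.

\paragraph{Theorems 6 and 7 of~\cite{source}.} Let $N_c:=\sum_iy_c^i$. These theorems concern the hypothesis space
\[
\mathcal M_c:=\Big\{\frac{\Phi(\cdot)}{N_c}\sum_{i:\,y_c^i=1}\Phi(x^i)\;\Big|\;\Phi:\R^n\to[0,1],\ \|\Phi\|^2=\frac{N_c}N\Big\}.
\]
In our example they imply that a member of $\mathcal M_c$ has error at most $(N/N_c)^2\varepsilon$ with probability at least $1-\delta$. The choice $\Phi\equiv\sqrt{N_c/N}$ gives a constant member, whose error is at least $1/4$. But the event $N_c\ge N/2$ has probability at least $1/2>\delta$, and on it the asserted bound is at most $4\varepsilon<1/4$.

\paragraph{Theorem 5 of~\cite{source}.} This theorem asserts that, for independent uniform signs $\sigma_i$,
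\[
\frac1N\,\E_\sigma\Big[\sup_{h\in\mathcal M_c}\sum_{i=1}^N\sigma_ih(x^i)\Big]\le\frac1{\sqrt N}.
\]
Take any sample with distinct $x^i$ and $1\le N_c\le N/2$. Given $\sigma$, set $\Phi(x^i)=1$ if $y_c^i=1$ or $\sigma_i=1$. Set $\Phi=0$ at the other sample points and $\Phi=\sqrt{N_c/N}$ off the sample. Then $\Phi$ itself belongs to $\mathcal M_c$. The left side is therefore at least $(N-N_c)/(2N)\ge1/4$, while the right side is $1/100$.

\paragraph{A Sample-Dependent Feature-Map (Remark~\ref{rem_fixed}).} Let $\Phi_c$ be $0$ at the sample points and $1$ elsewhere. Then $h_c^{\Hc}=0$ and $f_c^{\Hc}=1/2$ almost everywhere, so the risk is $1/4>\varepsilon$.

\end{document}
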